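# A Data-Rate Theorem for Conformal Control

Claude

*Autonomous unpublished manuscript*

## Abstract

The proportional and integral terms of a conformal PID controller receive one bit per step: whether the last prediction set covered. We determine which linear score dynamics can be followed from these bits alone. The scores may have trends, seasonality, explosive modes and bounded adversarial disturbances, and they may respond to past prediction sets. For known dynamics, long-run miscoverage $\alpha$ is compatible with bounded quantile loss if and only if the growth exponents of the explosive modes sum to less than the binary entropy $H(\alpha)$. A bare threshold comparison therefore attains the same limit as an encoder that sees the whole state. For unknown dynamics, each explosive mode that does not respond to the prediction sets counts twice. One deterministic controller attains this second limit for all nonresonant systems up to a given order. It never issues an infinite threshold, and it keeps long-run coverage on every score sequence of at most exponential growth.

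## 1 Introduction

In online conformal prediction [GC21], a forecaster chooses a threshold $q_t$ and issues the set $\mathcal C_t=\{y:s_t(y)\le q_t\}$. Write $s_t$ for the score of the realized response, fix $\alpha\in(0,1)$, and let

$$
\mathrm{err}_t=\mathbf 1\{s_t>q_t\},\qquad E_t=\sum_{i=1}^t(\mathrm{err}_i-\alpha).
$$

The forecaster has *long-run coverage* if $E_t=o(t)$.

Angelopoulos, Candès and Tibshirani [ACT23] recast this problem as feedback control. Their proportional and integral terms react to coverage errors. A third term, the scorecaster, reads the scores and predicts their systematic movement. This division raises a basic question. How much can feedback from coverage errors achieve, and when must a method read the scores? Sometimes the bit is all there is, as when a sender learns only whether a packet was received.

Call a controller *error-driven* if each $q_t$ is a real-valued function of $\mathrm{err}_1,\dots,\mathrm{err}_{t-1}$. Coverage alone says little about such a controller, since it can alternate between very high and very low thresholds. We also ask that the *tracking error* $e_t=s_t-q_t$ stay bounded. This is equivalent to bounded quantile loss.

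We study scores that obey

$$
a(B)s_t=b(B)q_t+w_t,\qquad |w_t|\le W,\qquad t\ge1. \tag{1}
$$

Here $B$ is the backshift operator, and $a,b$ are real polynomials with $a(0)=1$ and $b(0)=0$. The *order* is the larger of their degrees. The scores before time 1 are the initial values, and $q_t=0$ for $t\le0$. The disturbances are otherwise arbitrary. When $b\ne0$, published sets influence later scores.

The answer involves two quantities. For a polynomial $c(z)=\prod_i(1-\lambda_iz)$, put

$$
m(c)=\sum_i\max\{\log|\lambda_i|,0\},\qquad H(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha).
$$

### 1.1 Peek at results: methods

Our controllers have three ingredients.

1. *Localization.* Thresholds cut down the set of states consistent with past errors. A weighted volume controls directions of very different lengths simultaneously.
2. *Refitting.* The part of the dynamics that the controller cannot influence is repeatedly estimated from the controller's own thresholds.
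3. *Self-testing.* The controller periodically forces a fixed pattern of errors, which cannot occur if the tracking error is large.

The first ingredient settles the case of known dynamics.

**Theorem 1.** *Fix $a,b$, and consider all sequences (1) whose initial values and disturbances lie in $[-1,1]$.*

*(a) If $m(a)<H(\alpha)$, there are an error-driven controller and a constant $C$ such that $|E_t|\le C$ and $|e_t|\le C$, for all these sequences and all $t\ge1$.*

*(b) If $m(a)\ge H(\alpha)$, no error-driven controller has both long-run coverage and uniformly bounded tracking error on these sequences.*

For unknown dynamics, let $g=\gcd(a,b)$, normalized by $g(0)=1$, and factor

$$
a=gp,\qquad a-b=gf. \tag{2}
$$

The factor $g$ contains the modes that the thresholds cannot influence. The polynomials $p$ and $f$ are coprime. The system is *nonresonant* if $g$ and $f$ are coprime as well. This always holds in the two main cases: exogenous scores ($b=0$, so $g=a$ and $f=1$), and coprime $a,b$ (so $g=1$).

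**Theorem 2.** *Fix $\alpha$, an integer $d\ge1$, and a nondecreasing function $h(t)\to\infty$. There is one error-driven controller with both of the following properties.*

*(a) On every score sequence with $|s_t|\le C^t(1+\max_{i<t}|q_i|)$ for some $C$, it has $|E_t|\le h(t)$ for all large $t$.*

*(b) On every nonresonant system (1) of order at most $d$ with*

$$
m(a)+m(g)<H(\alpha), \tag{3}
$$

*both $\limsup|e_t|$ and $\limsup|E_t|$ are at most a constant $C(a,b,W)$. This constant does not depend on the initial values.*

The controller is not given $a$, $b$ or $W$. Part (a) does not assume (1), and $h$ may grow arbitrarily slowly. The next theorem shows that the extra term in (3) is necessary. Note that $m(a)+m(g)=m(p)+2m(g)$.

**Theorem 3.** *Fix polynomials $p,f$ with constant term 1, an integer $k\ge0$, and any error-driven controller. For $g$ of degree $k$ with $g(0)=1$, consider (1) with $a=gp$, $b=g(p-f)$ and $w=0$. For Lebesgue-almost every choice of $g$ and initial values with $m(p)+2m(g)>H(\alpha)$, either long-run coverage fails or $\limsup t^{-1}\log|e_t|>0$.*

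### 1.2 Peek at results: examples

**Trends and seasonality.** Suppose the scores are a sum of polynomials, sinusoids and bounded noise. Then $m(a)=0$, so (3) holds at every $\alpha$. Given only a bound on the order, the controller learns to follow the trend and the unknown frequencies from coverage bits. Its eventual loss bound does not depend on their amplitudes.

**Exponential growth.** Let $s_t=\lambda s_{t-1}+\beta q_{t-1}+w_t$. The critical values of $|\lambda|$ are as follows.

| Setting | Critical value | $\alpha=0.05$ | $\alpha=0.1$ | $\alpha=0.2$ |
|---|---|---|---|---|
| Known coefficients | $e^{H(\alpha)}$ | 1.220 | 1.384 | 1.649 |
| Unknown coefficients, $\beta\ne0$ | $e^{H(\alpha)}$ | 1.220 | 1.384 | 1.649 |
| Unknown coefficients, $\beta=0$ | $e^{H(\alpha)/2}$ | 1.104 | 1.176 | 1.284 |

A scorecaster that observes the scores and knows (1) faces no such limit. Its residual is $w_t$, and the quantile tracker of [ACT23] applied to that residual has bounded loss.

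### 1.3 Related work

With preset gains, the quantile tracker and integrator of [ACT23] are error-driven, as are the decaying-step and portfolio methods of [ABB24, LDO26]. Their analyses give coverage, regret against fixed thresholds, or convergence on i.i.d. data. Gui, Barber and Ma [GBM26] determine the cost of long-run coverage on i.i.d. data. Conformal methods have also been studied with limited capacity for delayed feedback [WS26] and with policy-dependent scores [MSML26].

The closest results are the data-rate theorems of networked control [WB99, TM04, NE04], where $m(a)$ is the critical communication rate. Pearson, Hespanha and Liberzon [PHL17] obtain a binary-entropy threshold when nonzero symbols are rationed. Theorem 1(b) follows the entropy-power method of [NE04].

The matching constructions in that literature use an encoder that knows or reconstructs the state and chooses which coordinate to describe. Conformal control has no encoder. Each bit compares the current scalar score with a number, and that number must also serve as the forecast. Filters based on such comparisons have been analyzed through Gaussian approximations [RGR06]. For uncertain autoregressions with quantized outputs, [OI14] gives necessary conditions and sufficient conditions that agree for scalar systems. To our knowledge, the exact comparator threshold in every dimension and the threshold (3) are new.

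Cutting a convex set in prescribed directions is also the central difficulty of contextual search [LPV18, PS18]. Those methods use projected or intrinsic volumes and can afford to lose a constant factor at each cut. Here such a loss would change the threshold.

We borrow quantile cuts from Horstein [Hor63], the error budget from enumerative coding [Cov73], and the quadratic potential from max-weight scheduling [TE92]. Section 3 uses internal models [FW76], switching among candidates [FB86], and zooming [BL00].

## 2 Methods

We first solve a search problem without disturbances. Fix a real polynomial $c$ of degree $D\ge1$ with $c(0)=1$. Let $V_c$ be the $D$-dimensional space of two-sided real sequences with $c(B)x=0$. For each $t$, it has the Euclidean norm

$$
\|x\|_t=(x_{t-D+1}^2+\dots+x_t^2)^{1/2}.
$$

In particular, a nonzero element cannot vanish at $D$ consecutive times.

A *tree* of depth $n$ assigns a threshold $q_t(\omega_1,\dots,\omega_{t-1})$ to each $t\le n$ and each binary history. Given a compact convex set $K\subset V_c$, the *cell* of a word $\omega\in\{0,1\}^n$ is

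$$
K_\omega=\{x\in K:\ x_t\ge q_t\text{ when }\omega_t=1,\ \ x_t\le q_t\text{ when }\omega_t=0\}.
$$

Both inequalities are weak, so ties may go either way. A word is *feasible* if its cell is nonempty. Its *imbalance* is $|\sum_t(\omega_t-\alpha)|$. A threshold strictly outside the range of $x_t$ on $K$ *forces* the next letter.

The difficulty is that a cell of small volume can still be long. Its long directions may be invisible to $x_t$ at many times, as happens in seasonal models. We show that such directions also expand more slowly, by enough to make up for the lost queries.

### 2.1 Volume growth

For a subspace $U\subset V_c$, let $J_N(U)$ be the ratio of volume on $U$ under $\|\cdot\|_N$ to volume under $\|\cdot\|_0$.

**Lemma 1.** *There is a sequence $\kappa_N=o(N)$, depending only on $c$, with the following property. If $N\ge D$, $S\subset\{1,\dots,N\}$, and all elements of $U$ vanish on $\{1,\dots,N\}\setminus S$, then*

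$$
\log J_N(U)\le |S|\,m(c)+\kappa_N.
$$

*Proof.* Take a basis of $U$ that is orthonormal at time 0. Let the columns of $F$ list its values at times $1,\dots,N$. The Gram matrix at time $N$ uses only the last $D$ rows, so

$$
J_N(U)^2\le\det(I+F^\top F)=\det(I+FF^\top).
$$

Let $Y=F\zeta+\varepsilon$, where $\zeta$ and $\varepsilon$ are independent standard Gaussian vectors. The last determinant equals $\prod_t\operatorname{Var}(Y_t\mid Y_1,\dots,Y_{t-1})$.

For $t\notin S$ we have $Y_t=\varepsilon_t$, so the factor is 1. For $t\le D$, the factor is bounded in terms of $c$. For $t>D$, put $Z_t=c(B)Y_t=c(B)\varepsilon_t$. The past of $Y$ determines $Y_t-Z_t$ and the past of $Z$. The factor is therefore at most

$$
\operatorname{Var}(Z_t\mid Z_{D+1},\dots,Z_{t-1}).
$$

This variance depends only on $c$ and $t$. By the Kolmogorov–Szegő formula [BD91, §5.8] and Jensen's formula, it decreases to

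$$
\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log|c(e^{i\vartheta})|^2\,d\vartheta\Big)=e^{2m(c)}.
$$

Take logarithms and sum over $S$. ∎

### 2.2 Weighted cutting

Let $P_k$ be the projection of $\mathbb R^D$ onto its first $k$ coordinates, and let $|P_kK|$ denote $k$-dimensional volume. Factors with exponent zero are omitted from products.

**Lemma 2.** *Let $1=\theta_1\ge\dots\ge\theta_D\ge\theta_{D+1}=0$. For each $t\le N$, let $\varphi_t$ be a nonzero linear form on $\mathbb R^D$ that depends only on the first $j(t)$ coordinates. There is a tree for $[-1,1]^D$, querying $\varphi_t$ at step $t$, in which every feasible word has imbalance at most $D$ and*

$$
\prod_{k=1}^D|P_kK_\omega|^{\theta_k-\theta_{k+1}}
\le C(N+1)^D\exp\Big(-H(\alpha)\sum_{t=1}^N\theta_{j(t)}\Big). \tag{4}
$$

*The constant depends only on $D$ and $\alpha$.*

*Proof.* Let $r$ be the number of positive weights. For a compact convex set $K$, define

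$$
F_r=\mathbf 1_{P_rK},\qquad
F_{i-1}(u_1,\dots,u_{i-1})=\Big(\int F_i^{1/\theta_i}\,du_i\Big)^{\theta_i},\qquad \Phi(K)=F_0 .
$$

This functional is monotone in $K$, and it is at most $2^D$ on the cube.

*Comparison with projections.* We claim that

$$
\prod_k|P_kK|^{\theta_k-\theta_{k+1}}\le C_D\,\Phi(K). \tag{5}
$$

If $P_rK$ has empty interior, the left side is zero. Otherwise, observe that a lower-triangular affine map of $\mathbb R^r$ with diagonal $(l_i)$ multiplies both sides by $\prod_i|l_i|^{\theta_i}$. John's theorem places a convex body in $\mathbb R^r$ between an ellipsoid and its $r$-fold dilation [Mat02, §13.4]. By Cholesky factorization, we may take that ellipsoid to be the unit ball. The left side of (5) is then at most $(2D)^D$, and $\Phi(K)\ge D^{-D/2}$.

*One cut.* Split $K$ into $K^+$ and $K^-$ by the inequalities $\varphi_t\ge q$ and $\varphi_t\le q$. Write $j=j(t)$, and suppose $\theta_j>0$. We claim that, for $i=j,j-1,\dots,0$,

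$$
(F_i^+)^{1/\theta_j}+(F_i^-)^{1/\theta_j}\le F_i^{1/\theta_j}\qquad\text{almost everywhere}.
$$

For $i=j$, equality holds off the cutting hyperplane. For $i\le j$, the function $F_{i-1}^{1/\theta_j}$ is the $L^{\theta_j/\theta_i}(du_i)$ quasinorm of $F_i^{1/\theta_j}$. The exponent is at most 1, so this quasinorm is superadditive on nonnegative functions. This proves the claim by induction.

As $q$ varies, $\Phi(K^+)$ passes continuously from $\Phi(K)$ to 0, by dominated convergence. Hence, for any $\beta\in(0,1)$, some threshold gives

$$
\Phi(K^+)\le\beta^{\theta_j}\Phi(K),\qquad \Phi(K^-)\le(1-\beta)^{\theta_j}\Phi(K). \tag{6}
$$

If $\theta_j=0$, every threshold satisfies (6).

*The error budget.* Group the times by the value of $j(t)$. Give a group of size $n_j$ a budget of $\lfloor\alpha n_j\rfloor$ ones. At each step, let $\beta$ be the group's remaining budget divided by its remaining number of times. Use (6) if $0<\beta<1$, and force the letter $\beta$ otherwise.

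Each group spends its budget exactly, so the imbalance is at most $D$. Along any feasible word, the factors $\beta$ and $1-\beta$ in group $j$ multiply to

$$
\binom{n_j}{\lfloor\alpha n_j\rfloor}^{-1}\le C_\alpha(n_j+1)e^{-n_jH(\alpha)}.
$$

Raise this to the power $\theta_j$, multiply over the groups, and apply (5). ∎

### 2.3 Localization

A *box at time $t$* with log-widths $\ell_1\ge\dots\ge\ell_D\ge0$ is a translate of

$$
\Big\{\sum_i u_ie^{\ell_i}\psi_i:\ u\in[-1,1]^D\Big\}, \tag{7}
$$

where $\psi_1,\dots,\psi_D\in V_c$ are orthonormal for $\|\cdot\|_t$.

Consider a nonempty cell of a box at time 0. Let $\sigma_1\ge\dots\ge\sigma_D\ge0$ be the semiaxes, under $\|\cdot\|_N$, of its John ellipsoid in its affine hull. Put $\Delta_i=\log(D\sigma_i)-\ell_i$, which may be $-\infty$. The cell lies in a box at time $N$ with log-widths

$$
\ell_i'=\max\{\ell_i+\Delta_i,0\}.
$$

There is a constant $A=A(c,N)\ge0$ with $\Delta_i\le A$ for all $i$. Indeed, under $\|\cdot\|_N$, the set (7) lies within a constant times $e^{\ell_i}$ of the span of $\psi_1,\dots,\psi_{i-1}$. This bounds the $i$th semiaxis of any ellipsoid inside it.

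**Lemma 3.** *Suppose $m(c)<H(\alpha)$. For every sufficiently large $N$, there is a $\Lambda>0$ with the following property. Each box at time 0 with $\ell_1\ge\Lambda$ has a tree of depth $N$ in which every feasible word has imbalance at most $D$ and $\sum_i(\ell'_i)^2\le\sum_i\ell_i^2$.*

*Proof.* With $C$ from Lemma 2, take $N\ge D$ so large that

$$
D^DD!\,C(N+1)^D\exp\big(\kappa_N-(H(\alpha)-m(c))\lfloor N/D\rfloor\big)<e^{-1}. \tag{8}
$$

Suppose the conclusion fails along a sequence of boxes with $\ell_1\to\infty$. By translation, they may be centered at zero. Pass to a subsequence along which:

- the bases converge, to a basis $\bar\psi_1,\dots,\bar\psi_D$;
- each ratio $\ell_i/\ell_1$ converges, to a weight $\theta_i$;
- for each $t\le N$, the form $u\mapsto\sum_i u_ie^{\ell_i}\psi_i(t)$, normalized to unit length, converges to a form $\varphi_t$.

Let $i(t)$ be the first index with $\bar\psi_{i(t)}(t)\ne0$. Let $j(t)\le D$ be the last index with the same weight as $i(t)$. For $i>j(t)$ we have $\ell_i-\ell_{i(t)}\to-\infty$. Thus $\varphi_t$ depends only on the first $j(t)$ coordinates. Since $\bar\psi_1$ has no $D$ consecutive zeros,

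$$
\sum_t\theta_{j(t)}\ge\lfloor N/D\rfloor. \tag{9}
$$

Take the tree of Lemma 2, with cells $\bar K_\omega\subset[-1,1]^D$. Use its thresholds for the normalized forms of each box in the sequence. In the coordinates $u$, every limit of points from the cells of $\omega$ lies in $\bar K_\omega$. Words with $\bar K_\omega=\varnothing$ are therefore eventually infeasible, which gives the bound on imbalance. There are finitely many words. It remains to treat one word $\omega$, along the boxes for which it is feasible.

Fix $k$ with $\theta_k>\theta_{k+1}$, and let $U_k=\operatorname{span}(\bar\psi_1,\dots,\bar\psi_k)$. The product $\sigma_1\cdots\sigma_k$ is the norm of the wedge product of the first $k$ semiaxis vectors. These vectors join one point of the cell to $k$ others. Expand their wedge product in the basis $(\psi_i)$, and divide by $e^{\ell_1+\dots+\ell_k}$.

Every term except the one in $\psi_1\wedge\dots\wedge\psi_k$ is $O(e^{\ell_{k+1}-\ell_k})$, and tends to zero. The remaining coefficient is, up to sign, $k!$ times the volume of a simplex whose vertices accumulate in $P_k\bar K_\omega$. Hence

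$$
\limsup e^{\Delta_1+\dots+\Delta_k}\le D^kk!\,|P_k\bar K_\omega|\,J_N(U_k). \tag{10}
$$

On $\{1,\dots,N\}$, the space $U_k$ vanishes outside $S_k=\{t:j(t)\le k\}$. Moreover,

$$
\sum_k(\theta_k-\theta_{k+1})|S_k|=\sum_t\theta_{j(t)}.
$$

Raise (10) to the power $\theta_k-\theta_{k+1}$ and multiply over $k$. These powers sum to 1. Lemmas 1 and 2, together with (8) and (9), show that eventually

$$
\sum_{i:\theta_i>0}\theta_i\Delta_i\le-1. \tag{11}
$$

Let $\theta_r$ be the smallest positive weight. Put $A'=(DA+1)/\theta_r$ and $\Delta_i^*=\max\{\Delta_i,-A'\}$. Then $\sum_i\theta_i\Delta_i^*\le-1$. If no index of positive weight is truncated, this is (11). Otherwise the sum is at most $DA-\theta_rA'=-1$. Since $\ell_i'\le|\ell_i+\Delta_i^*|$ and $|\Delta_i^*|\le A'$,

$$
\sum_i(\ell_i')^2-\sum_i\ell_i^2\le2\sum_i\ell_i\Delta_i^*+D(A')^2
\le2\ell_1(-1+o(1))+D(A')^2 .
$$

The right side is eventually negative, a contradiction. ∎

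**Proposition 1.** *Let $m(c)<H(\alpha)$ and $\delta>0$. For every sufficiently large $k$, there is an $n>k$ with the following property. For each $\pi\in\{0,1\}^k$, the ball $\{\|x\|_0\le1\}$ has a tree of depth $n$ in which every feasible word*

1. *begins with $\pi$;*
2. *has imbalance at most $\delta k$ on its last $n-k$ letters;*
3. *has a cell of diameter at most $\delta$ under $\|\cdot\|_n$.*

*Proof.* Start with a box having $\ell=0$, and proceed in rounds of length $N$. If $\ell_1\ge\Lambda$, use Lemma 3. Otherwise force a word with $\lfloor\alpha N\rfloor$ ones. After each round, replace the cell by its enclosing box. By induction, $\sum_i\ell_i^2\le D(\Lambda+A)^2$ always. After $r$ rounds, the diameter is at most a constant $C_N$ and the imbalance is at most $rD$.

Choose $\gamma>0$ with $m(c)+D\gamma<H(\alpha)$. The sequence $e^{\gamma t}x_t$ solves the recurrence with polynomial $c(e^\gamma z)$, to which the preceding paragraph applies. Comparisons with this sequence are comparisons with $x_t$. This improves the diameter bound for $x$ to $C_Ne^{-\gamma rN}$, with a new constant $C_N$.

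Now force $\pi$ first. This enlarges the radius by at most $e^{C'k}$, where $C'$ depends only on $c$. Then run $r=\lfloor\delta k/D\rfloor$ rounds, with thresholds scaled to the larger ball. The final diameter is at most $C_Ne^{C'k-\gamma rN}$. Choose $N$ large enough that $\gamma N\delta/D>C'$, and then take $k$ large. ∎

The proposition also holds for $c=1$, since then $V_c=\{0\}$ and any word can be forced.

### 2.4 Putting it all together

Let $\mu=\min\{\alpha,1-\alpha\}$. A *balancing word* takes the letter 0 whenever the running value of $E$ is nonnegative, and 1 otherwise. If it has length $k$ and starts from $|E|\le1+\mu k$, it ends with $|E|\le1$.

*Proof of Theorem 1(a).* Apply Proposition 1 with $c=a$ and $\delta=\mu\le1/2$, and work in blocks of length $n$. We maintain two conditions at the start of each block. First, $|E|\le1+\mu k$. Second, the controller has estimates $\hat s$ of the last $\deg a$ scores, with Euclidean error at most $R$. For large $R$, both hold initially.

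Extend the estimates through the block by $a(B)\hat s_t=b(B)q_t$. This is causal because $b(0)=0$. Throughout the block,

$$
(s_t-\hat s_t)/R=x_t+O(1/R)
$$

for some $x$ in the unit ball of $V_a$. Use the tree whose prefix $\pi$ is the balancing word. Set $q_t$ equal to $\hat s_t$ plus $R$ times the tree's threshold.

The sequence $x$ satisfies the inequalities of the observed word up to $O(1/R)$. There are finitely many trees and words, and the ball is compact. So, if $R$ is large enough, the observed word is feasible and $x$ is within $1/4$ of its cell under $\|\cdot\|_n$.

Choose any $x'$ in that cell, and replace $\hat s$ by $\hat s+Rx'$. The new error is at most $R(3/4+O(1/R))\le R$. Also $|E|\le1+\mu k$ again. Within every block, $E_t$ and $e_t$ are uniformly bounded. ∎

## 3 Unknown dynamics

Two new difficulties arise. A wrong model may explain all the observed bits while its thresholds are far from the scores. Also, an arbitrarily small coefficient error matters once it is multiplied by an exploding score.

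### 3.1 Self-testing

**Lemma 4.** *For each $d$, there are $L\ge d$ and a word $\tau\in\{0,1\}^L$ with the following property. Let $\mathcal P$ be a compact family of polynomials with constant term 1 and a common degree at most $2d$, and let $n\ge L$. Suppose $c\in\mathcal P$ and $|c(B)e_t|\le\beta$ for $1\le t\le n$. If the bits $\mathbf 1\{e_t>0\}$ spell $\tau$ at consecutive times in this range, then*

$$
\max_{1\le t\le n}|e_t|\le C(\mathcal P,n)\,\beta .
$$

*Proof.* The first $L$ terms of a linear recurrence of order at most $2d$ are polynomials, of degree at most $L$, in its $4d$ coefficients and starting values. For $L\ge4d$, such polynomials realize at most $(50L^2)^{4d}$ sign vectors in $\{-,0,+\}^L$ [Mat02, Theorem 6.2.1].

A nonzero $x\in V_c$ has at least $\lfloor L/(2d)\rfloor$ nonzero terms among these. It therefore satisfies $(2\tau_t-1)x_t\ge0$ for all $t\le L$ for at most $2^{L-\lfloor L/(2d)\rfloor}$ words $\tau$. For large $L$, a union bound over sign vectors leaves a word $\tau$ that is compatible with no nonzero $x$, for any such $c$.

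Now take $x\in V_c$ agreeing with $e$ at the last $\deg c$ times before time 1. Then $e_t=x_t+O(\beta)$ for $1\le t\le n$. If $\tau$ occupies times $i+1,\dots,i+L$, it follows that

$$
\max_{t\le L}\,(1-2\tau_t)x_{i+t}\le O(\beta).
$$

The left side is continuous and positive on the compact set of pairs $(c,x)$ with $c\in\mathcal P$ and $\|x\|_0=1$. Homogeneity gives $\|x\|_0=O(\beta)$, and the result follows. ∎

### 3.2 Refitting

Given an estimate $\hat g$ with constant term 1, put

$$
v_t=\hat g(B)q_t,\qquad \bar v_t=g(B)q_t .
$$

Choosing $q_t$ is the same as choosing $v_t$. By (1) and (2),

$$
\hat g(B)\bar v_t=g(B)v_t,\qquad (gp)(B)e_t+f(B)\bar v_t=w_t. \tag{12}
$$

The possibly explosive sequences $s$ and $q$ no longer appear. We regard (12) as a system with input $v$. Its *state* consists of the last $d$ values of $e$, $\bar v$ and $v$.

Call two polynomials *$\rho$-close* if they have the same degree, both have constant term 1, and their coefficients differ by at most $\rho$.

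**Proposition 2.** *Let $(g_0,p_0,f_0)$ come from a nonresonant system of order at most $d$ satisfying (3). There are $\rho>0$, $\Gamma\ge1$ and $n$ for which the following holds. For each $E_0\in[-\Gamma,\Gamma]$, there is a rule that chooses $v_1,\dots,v_n$ from the preceding errors in the block, together with a set of expected words. Only finitely many rules occur, and:*

*(i) Every expected word contains $\tau$ as a consecutive subword and leaves $|E_n|\le\Gamma$.*

*(ii) Suppose $g,\hat g,p,f$ are $\rho$-close to $g_0,g_0,p_0,f_0$, respectively. Suppose also that $|w_t|\le\rho$ and the initial state lies in $[-1,1]^{3d}$. Then the observed word is expected, and $|e_t|,|\bar v_t|\le1/2$ during the last $d$ steps.*

*Proof.* First consider *nominal* trajectories. These have $g=\hat g=g_0$, $p=p_0$, $f=f_0$, $w=0$, and initial state in the cube. We allow either error bit when $e_t=0$. The rule has three phases.

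*Waiting.* Use $v_t=0$ for $d$ steps. Let $(x,\bar v^0)$ denote the trajectory of $(e,\bar v)$ that would result from zero input forever, and put $c=g_0^2p_0$. By (12), for $t>d$,

$$
c(B)x_t=-(f_0g_0)(B)\bar v_t^0=0 .
$$

So from then on $x$ agrees with an element of $V_c$, whose norm at time $d$ is at most a constant $C_0$. Condition (3) says exactly that $m(c)<H(\alpha)$.

*Searching.* By linearity, $e_t$ equals $x_t-v_t$ plus a known linear function of $v_1,\dots,v_{t-1}$. We can therefore compare $x_t$ with any chosen number. Run a tree from Proposition 1, scaled by $C_0$. Choose its prefix to be $\tau$ followed by a balancing word of length $k-L$.

By nonresonance, there are polynomials with $r_1f_0+r_2g_0=1$. For all $t$ beyond a fixed constant, this gives

$$
\bar v^0_t=-(r_1g_0p_0)(B)x_t .
$$

Hence the zero-input state is a fixed linear function of the last $\deg c$ values of $x$. For large $k$, two nominal trajectories with the same word thus end this phase with states within $C_1\delta$. The constant $C_1$ does not depend on $\delta$ or $k$.

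*Steering.* Select one nominal trajectory consistent with the word. Put $a_0=g_0p_0$. Since $a_0$ and $f_0$ are coprime, we can write $r_3a_0+r_4f_0=1$. On the selected trajectory, set $\zeta=r_4(B)e-r_3(B)\bar v$. For large $k$, the second equation of (12) gives

$$
e_t=f_0(B)\zeta_t,\qquad \bar v_t=-a_0(B)\zeta_t
$$

at the last $d$ times. Extend $\zeta$ by zero, and use these formulas to continue $(e,\bar v)$. The continuation satisfies the second equation of (12), and it vanishes after $d$ steps. The first equation determines the inputs that produce it. Apply those inputs for $2d$ steps.

On every nominal trajectory, $|e_t|$ and $|\bar v_t|$ are then at most $C_2\delta$ during the last $d$ steps, with $C_2$ independent of $\delta$ and $k$. Choose $\delta\le\mu/2$ with $C_2\delta\le1/4$.

Call a word expected if some nominal trajectory produces it. After any history that no nominal trajectory produces, use zero input. Set $\Gamma=1+\delta k+2d$. For large $k$,

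$$
\Gamma+d+L\le1+\mu(k-L).
$$

The balancing word therefore brings $E$ into $[-1,1]$, and the block ends with $|E|\le\Gamma$. This proves (i). The rule depends on $E_0$ only through its choices of prefix, so there are finitely many rules.

Suppose (ii) failed along a sequence $\rho\to0$. Pass to a subsequence with the same rule, the same observed word, and convergent initial states. The inputs are then the same along the subsequence. The trajectories converge to a nominal trajectory that produces this word. So the word is expected, and the final values converge to limits of size at most $1/4$. This is a contradiction. ∎

We take $\rho$ small enough that the polynomials $\rho$-close to $g_0$ have leading coefficients bounded away from zero. They then form a compact family.

### 3.3 Switching

*Proof of Theorem 2.* For each choice of degrees, the triples allowed in Proposition 2 form a subset of a Euclidean space. Countably many of their open $\rho$-neighborhoods cover that subset. List the resulting candidates so that each appears infinitely often. Write $g_j,\rho_j,\Gamma_j,n_j$ for the data of the $j$th entry. Put

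$$
Q_t=(t-t_0)^{t-t_0}\big(1+\max_{i<t}|q_i|\big),
$$

initially with $t_0=0$.

The controller begins by trying to force $\tau$, using $-Q_t$ for a one and $Q_t$ for a zero. It repeats this until an attempt produces $\tau$, and then sets $t_0$ to the current time. Next, for $j=1,2,\dots$, it does the following.

1. *Reset.* Play $Q_t$ if $E_{t-1}\ge0$, and $-Q_t$ otherwise. Do so at least once, and continue until $|E_t|\le1$ and $h(t)\ge\Gamma_j+n_j$.
2. *Trial.* Set $R=\max\{Q_t,j/\rho_j\}$, where $t$ is the next time step. Repeat the following until the trial is abandoned.
   - Choose $\hat g$ that is $\rho_j$-close to $g_j$ and satisfies $|\hat g(B)q_i|\le R$ at the last $d$ times. If there is none, abandon the trial.
   - Run one block of Proposition 2, with inputs multiplied by $R$. If the word is not expected, abandon the trial.
   - Replace $R$ by $\max\{R/2,j/\rho_j\}$.

*Part (a).* For any fixed $t_0$, the growth assumption gives $|s_t|<Q_t$ eventually. Thus the initial phase ends, and so does every reset. During trial $j$ we have $|E_t|\le\Gamma_j+n_j\le h(t)$. Each sufficiently late reset step satisfies $|E_t|\le\max\{1,|E_{t-1}|\}$. Hence $|E_t|\le\max\{C',h(t)\}$ for some $C'$, which proves (a).

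*Part (b).* Sequences obeying (1) satisfy the growth assumption in (a). In what follows, constants may depend on $a,b,W$, but not on the initial values.

During the successful initial attempt, the sequence $a(B)e_t=w_t-(a-b)(B)q_t$ is bounded by $C(1+\max_{i\le t_0}|q_i|)$. Lemma 4 gives a bound of the same form for $e_t$, and hence for $s_t$, during that attempt. By (1),

$$
|s_t|\le C^{t-t_0}\big(1+\max_{i<t}|q_i|\big),\qquad t>t_0 .
$$

Trial $j$ begins after time $t_0+j$. So, for all $j$ beyond a constant, its initial $R$ bounds the last $d$ values of $|e|$ and $|\bar v|$. Choose such an index $j^*\ge W$ whose neighborhood contains the true triple.

If trial $j^*$ is reached, it is never abandoned. Indeed, the true $g$ is an available choice of $\hat g$. For any permitted choice, the state divided by $R$ lies in the cube, and $|w_t|/R\le\rho_{j^*}$. Proposition 2(ii) gives an expected word and restores these conditions for the next block.

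Some trial $j\le j^*$ therefore runs forever. Its candidate need not be correct. Eventually $R=j/\rho_j$, so $v$ is bounded by a constant on each block and on the $d$ preceding times. The true system satisfies

$$
(\hat ga)(B)e_t=\hat g(B)w_t-(a-b)(B)v_t ,
$$

and the right side is bounded on each block. The polynomials $\hat ga$ lie in a compact family of common degree at most $2d$, and every block contains $\tau$. Lemma 4 bounds $|e_t|$ throughout all late blocks. Also $|E_t|\le\Gamma_j+n_j$. Taking the maximum over $j\le j^*$ proves (b). ∎

## 4 Lower bounds

Coverage leaves about $e^{TH(\alpha)}$ possible error words of length $T$. Tracking an unknown, unresponsive mode requires the word to specify both its amplitude and its growth factor to exponential precision.

*Proof of Theorem 3.* Put $\xi_t=p(B)e_t+f(B)q_t$, so that $g(B)\xi_t=0$ for $t\ge1$. The $k+\deg p$ initial values correspond, by a fixed linear bijection, to the last $k$ values of $\xi$ and the last $\deg p$ values of $e$ at time 0. Call the latter vector $X$.

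Outside a null set of parameters,

$$
g(z)=\prod_{i=1}^k(1-\lambda_iz),\qquad \xi_t=\sum_{i=1}^k\beta_i\lambda_i^t,
$$

with distinct nonzero $\lambda_i$ and nonzero $\beta_i$. Then $(\lambda,\beta,X)$ are smooth local coordinates. Each real mode contributes two real coordinates, and each conjugate pair contributes four.

Fix such a point, with polynomial $g_0$ satisfying $m(p)+2m(g_0)>H(\alpha)$, and fix $\epsilon>0$. Take a compact neighborhood on which the $\lambda_i$ stay in disjoint closed discs, each $\log|\lambda_i|$ varies by at most $\epsilon$, and the $\beta_i$ stay away from zero. For $\omega\in\{0,1\}^T$, let $G_\omega$ be the set of parameters in this neighborhood that produce $\omega$ and satisfy $\max_{t\le T}|e_t|\le e^{\epsilon T}$.

Two points of $G_\omega$ produce the same thresholds up to time $T$. Marking the second point with primes, we have

$$
\xi_t-\xi'_t=p(B)(e_t-e_t')=O(e^{\epsilon T}),\qquad 1\le t\le T .
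$$

Fix $i$ with $\log|\lambda_i|>2\epsilon$ throughout the neighborhood. Apply the filter $M(B)=\prod_{j\ne i}(1-\lambda_jB)(1-\lambda'_jB)$, which removes all other modes. This gives

$$
\beta_iM(1/\lambda_i)\lambda_i^t-\beta_i'M(1/\lambda_i')(\lambda_i')^t=O(e^{\epsilon T}),\qquad t=T-1,\,T. \tag{13}
$$

Both coefficients are bounded above and away from zero in modulus. Subtracting $\lambda_i'$ times the first relation from the second gives

$$
|\lambda_i-\lambda_i'|=O(e^{\epsilon T}|\lambda_i|^{-T}).
$$

It follows that $(\lambda_i'/\lambda_i)^T=1+O(T|\lambda_i-\lambda_i'|)$. Dividing (13) at $t=T$ by $\lambda_i^T$ now gives

$$
|\beta_i-\beta_i'|=O(Te^{\epsilon T}|\lambda_i|^{-T}).
$$

For large $T$, the projection of $G_\omega$ onto $(\lambda,\beta)$ therefore lies in a set of measure at most $e^{-T(2m(g_0)-C\epsilon)}$. Here $C$ depends only on the degrees.

Now fix $(\lambda,\beta)$. For two points of $G_\omega$, the difference $e-e'$ solves $p(B)x=0$ and is $O(e^{\epsilon T})$ at the last $\deg p$ times. On its expanding invariant subspace, the companion matrix of $p$ has determinant of modulus $e^{m(p)}$. The other components of $X$ are bounded. The fiber in $X$ thus has measure at most $e^{-T(m(p)-C\epsilon)}$ for large $T$. By Fubini's theorem,

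$$
|G_\omega|\le e^{-T(m(p)+2m(g_0)-2C\epsilon)}.
$$

For large $T$, at most $e^{T(H(\alpha)+\epsilon)}$ words have their frequency of ones in a sufficiently small fixed neighborhood of $\alpha$. If $\epsilon$ is small, the union of their sets $G_\omega$ has measure tending to zero. Any parameter with long-run coverage and $\limsup t^{-1}\log|e_t|\le0$ lies in this union for all large $T$. Such parameters form a null set. Countably many neighborhoods complete the proof. ∎

Theorem 3 extends to randomized controllers by conditioning on the random seed. Theorem 1(b), which includes the case of equality, is proved in Appendix A.

## 5 Discussion

The level $\alpha$ has two roles in an error-driven controller. It specifies how often the sets may fail, and it limits how quickly the controller can learn. For linear dynamics, the theorems above show that this information limit can be reached. Beyond it, a method needs some additional information, such as the scores read by a scorecaster.

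The theorems also identify the best growth exponent of the loss beyond the limit. For $\gamma\ge0$, put

$$
m_\gamma(c)=\sum_i\max\{\log|\lambda_i|-\gamma,0\}.
$$

Multiplying scores and thresholds by $e^{-\gamma t}$ preserves the errors and replaces $m$ by $m_\gamma$. For known dynamics, coverage with loss $O(e^{\gamma t})$ is therefore attainable when $m_\gamma(a)<H(\alpha)$. For unknown nonresonant dynamics, it is attainable when $m_\gamma(a)+m_\gamma(g)<H(\alpha)$. Under the reversed strict inequalities, Theorem 3 rules it out almost everywhere, taking $k=0$ in the known case.

There are several limitations. Our constants come from compactness arguments, and we make no claim about computational efficiency or short-run performance. Theorem 2 needs a bound on the order. We do not settle resonant unknown systems or equality in (3). Finally, we assume that each error is observed before the next threshold is chosen. With delay, several cuts must be placed before their outcomes are known, and we leave the exact limit for multi-step forecasts open.

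## References

[ABB24] A. N. Angelopoulos, R. F. Barber, S. Bates. Online conformal prediction with decaying step sizes. *ICML*, 2024.

[ACT23] A. N. Angelopoulos, E. J. Candès, R. J. Tibshirani. Conformal PID control for time series prediction. *NeurIPS*, 2023.

[BD91] P. J. Brockwell, R. A. Davis. *Time Series: Theory and Methods*. Springer, 1991.

[BL00] R. W. Brockett, D. Liberzon. Quantized feedback stabilization of linear systems. *IEEE Trans. Automat. Control*, 2000.

[Cov73] T. M. Cover. Enumerative source encoding. *IEEE Trans. Inform. Theory*, 1973.

[CT06] T. M. Cover, J. A. Thomas. *Elements of Information Theory*. Wiley, 2006.

[FB86] M. Fu, B. R. Barmish. Adaptive stabilization of linear systems via switching control. *IEEE Trans. Automat. Control*, 1986.

[FW76] B. A. Francis, W. M. Wonham. The internal model principle of control theory. *Automatica*, 1976.

[GBM26] Y. Gui, R. F. Barber, C. Ma. The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542, 2026.

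[GC21] I. Gibbs, E. J. Candès. Adaptive conformal inference under distribution shift. *NeurIPS*, 2021.

[Hor63] M. Horstein. Sequential transmission using noiseless feedback. *IEEE Trans. Inform. Theory*, 1963.

[LDO26] T. Liu, E. Dobriban, F. Orabona. Online conformal prediction via universal portfolio algorithms. arXiv:2602.03168, 2026.

[LPV18] I. Lobel, R. Paes Leme, A. Vladu. Multidimensional binary search for contextual decision-making. *Operations Research*, 2018.

[Mat02] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

[MSML26] O. Mirzaeedodangeh, E. Shekhtman, N. Matni, L. Lindemann. Robust conformal CBF and CLF controllers via iterative policy updates. arXiv:2606.15366, 2026.

[NE04] G. N. Nair, R. J. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM J. Control Optim.*, 2004.

[OI14] K. Okano, H. Ishii. Stabilization of uncertain systems with finite data rates and Markovian packet losses. *IEEE Trans. Control Netw. Syst.*, 2014.

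[PHL17] J. Pearson, J. P. Hespanha, D. Liberzon. Control with minimal cost-per-symbol encoding and quasi-optimality of event-based encoders. *IEEE Trans. Automat. Control*, 2017.

[PS18] R. Paes Leme, J. Schneider. Contextual search via intrinsic volumes. *FOCS*, 2018.

[RGR06] A. Ribeiro, G. B. Giannakis, S. I. Roumeliotis. SOI-KF: distributed Kalman filtering with low-cost communications using the sign of innovations. *IEEE Trans. Signal Process.*, 2006.

[TE92] L. Tassiulas, A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Trans. Automat. Control*, 1992.

[TM04] S. Tatikonda, S. Mitter. Control under communication constraints. *IEEE Trans. Automat. Control*, 2004.

[WB99] W. S. Wong, R. W. Brockett. Systems with finite communication bandwidth constraints II. *IEEE Trans. Automat. Control*, 1999.

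[WS26] B. Wang, O. Simeone. Capacity-constrained delayed feedback for online conformal risk control. arXiv:2611.17059, 2026.

## A Necessity for known dynamics

*Proof of Theorem 1(b).* Suppose such a controller exists, and let $D=\deg a$. Draw the initial values and disturbances independently and uniformly from $[-1,1]$. Let $A$ be the companion matrix of $a$. Its expanding invariant subspace has dimension $r\ge1$, since $m(a)\ge H(\alpha)>0$. Let $Z_t$ be the spectral projection of $(s_t,\dots,s_{t-D+1})$ onto that subspace.

Write $\mathsf h$ for differential entropy, and put $\mathsf h_t=\mathsf h(Z_t\mid\mathrm{err}_{1:t})$. Then $\mathsf h_0$ is finite. The errors determine the thresholds, so uniformly bounded tracking error implies that $\mathsf h_t$ is bounded above.

Up to a translation determined by $\mathrm{err}_{1:t+D}$, the vector $Z_{t+D}$ equals

$$
Y=A^DZ_t+\eta,
$$

where $\eta$ is the projected contribution of the next $D$ disturbances. The map from these disturbances to the next $D$ scores, with thresholds held fixed, is triangular with unit diagonal. Hence $\eta$ has a bounded, compactly supported density that does not depend on $t$. It is independent of $(Z_t,\mathrm{err}_{1:t})$.

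The entropy power inequality states that $e^{2\mathsf h/r}$ is superadditive under sums of independent $r$-dimensional vectors [CT06]. Apply it conditionally on the errors, and average using the convexity of $x\mapsto\log(e^x+C)$. This gives

$$
e^{2\mathsf h(Y\mid\mathrm{err}_{1:t})/r}\ge e^{2(\mathsf h_t+Dm(a))/r}+e^{2\mathsf h(\eta)/r}.
$$

Because $\mathsf h_t$ is bounded above, there is a $\kappa>0$, independent of $t$, such that

$$
\mathsf h(Y\mid\mathrm{err}_{1:t})\ge\mathsf h_t+D(m(a)+\kappa).
$$

Conditioning on the next $D$ bits reduces entropy by at most the sum of their entropies. Sum over blocks and use the concavity of $H$. For $T$ a multiple of $D$,

$$
\mathsf h_T\ge\mathsf h_0+T(m(a)+\kappa)-T\,H\Big(\frac1T\sum_{t=1}^T\mathbb P(\mathrm{err}_t=1)\Big).
$$

By long-run coverage and bounded convergence, the argument of $H$ tends to $\alpha$. Since $m(a)\ge H(\alpha)$, the right side tends to infinity. This contradicts the upper bound on $\mathsf h_T$. ∎
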